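\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Finite Horizon MDPs with Few Policy Switches:\\ Exact Simulation, a Sharp $N/K$ Bound and Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimal policy for a finite horizon Markov decision process (MDP) may need a new decision rule at each of its $N$ stages, even when the model does not change with time. We determine how much is lost if the horizon is covered by only $K$ stationary pieces. For costs in $[0,1]$, the worst-case loss is of order $N/K$. The constants are absolute, the rules are deterministic, and nothing is assumed about mixing or the numbers of states and actions. The classical reduction to $K$ discounted problems gives $N/\sqrt K$. The upper bound follows from an exact simulation theorem: after time is blurred by about $W$ stages, the state-action marginals of any policy are reproduced without error by a random schedule of deterministic rules that switches at rate $O(1/W)$. We give applications to constrained problems, deadlines and continuous time.
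\end{abstract}

\section{Introduction}

A Markov decision process (MDP) describes a controller who observes a state, picks an action, pays a cost and moves to a random next state. Over an infinite discounted horizon, one decision rule is optimal at all times. Over a horizon of $N$ stages, dynamic programming returns $N$ rules. Vivek and Bhatnagar \cite{VB} motivate finite horizon Q-learning by this difference: they observe that a stationary solution is in error even for long horizons, and they learn a separate table for each stage. Their observation raises a quantitative question. How often does a good finite horizon policy have to change its rule?

We first recall what is known. The Derman--Strauch theorem \cite{DS} reproduces the state-action marginals of any policy by a Markov policy, using a new randomized rule at every stage. Turnpike theorems \cite{Shapiro} confine the changes of rule to a final stretch of stages, whose length depends on the model. Exactly optimal policies can be intricate: their period can be superpolynomial in the number of states \cite{CI}, and finding an optimal first action is EXPTIME-complete when $N$ is written in binary \cite{Balaji}. Work on horizon-free reinforcement learning \cite{LWY,ZJD} compares stationary and nonstationary policies up to multiplicative factors. Krylov \cite{Krylov} studies piecewise constant controls of diffusions, where it is the action, and not the feedback rule, that is held fixed.

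The closest earlier technique is maturity randomization \cite{Carr,BET}, a probabilistic form of the implicit scheme of Crandall and Liggett \cite{CL}. Suppose the costs lie in $[0,1]$, and replace the horizon by a sum $M$ of $K$ independent geometric phases of mean $N/K$. This gives a chain of $K$ discounted problems, for which one rule per phase is optimal. Fixing favourable phase lengths yields a policy with $K$ stationary pieces and loss at most $E|M-N|\le N/\sqrt K$. We know of no better earlier bound that is independent of the model. The square root arises because the errors of the random clock accumulate from phase to phase.

We show that they need not accumulate at all. Our contributions are the following.
\begin{itemize}
\item For every finite MDP with stationary transitions, stationary costs in $[0,1]$ and no terminal cost, and for every initial distribution, some deterministic policy with at most $K$ pieces loses at most $CN/K$, where $C$ is an absolute constant (Theorem~\ref{main}). Thus holding rules for $\Delta$ stages on average costs $O(\Delta)$ in total, however long the horizon is. The theorem also covers terminal and stage-dependent costs.
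\item We derive this from a form of the Derman--Strauch theorem with few switches, in which time-blurred marginals are matched exactly (Theorem~\ref{simulation}).
\item We show that the order $N/K$ is optimal, even for randomized rules, and that the bound fails if the transitions change at a single stage. We also show that the policy can be found with polynomially many arithmetic operations.
\end{itemize}

Section~\ref{prelim} sets up the model and two elementary tools. Section~\ref{algo} describes the algorithm that draws the schedule of rules, and Section~\ref{proofs} proves the two theorems. Section~\ref{lower} contains the lower bounds and the computational result. Section~\ref{apps} gives applications, and Section~\ref{concl} lists open questions.

\section{Preliminaries}\label{prelim}

Let $S$ be a finite state space, $A(i)$ the finite set of actions in state $i$, and $p(i,a,j)$ the transition probabilities, which do not depend on the stage. The initial state has distribution $\nu$. The expected single-stage costs are $g_n(i,a)$, $0\le n<N$, and the terminal cost is $g_N(i)$. A policy $\pi$ may be randomized and history dependent. Its cost is
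\[
J^\pi=E_\pi\Big[\sum_{m=0}^{N-1}g_m(s_m,a_m)+g_N(s_N)\Big],
\]
and its \emph{loss} is $J^\pi-J^*$, where $J^*=\min_\pi J^\pi$. Put $g_N(i,a)=g_N(i)$, $g_n=0$ for $n>N$, and $g_n=g_0$ for $n<0$. The variation of the costs is
\[
\Gamma=\sum_{n\in\mathbb Z}\|g_{n+1}-g_n\|_\infty .
\]
If the single-stage costs all equal $g$, then $\Gamma\le\|g\|_\infty+2\|g_N\|_\infty$. We call the problem \emph{standard} if, in addition, $0\le g\le1$ and $g_N=0$. In that case $\Gamma\le1$.

A \emph{rule} is a map $\sigma$ with $\sigma(i)\in A(i)$. A sequence of rules $\sigma_0,\sigma_1,\ldots$ has a \emph{switch} at stage $m$ if $\sigma_m\ne\sigma_{m-1}$. A \emph{$K$-piece policy} is a sequence $\sigma_0,\ldots,\sigma_{N-1}$ with at most $K-1$ switches. The switching stages are fixed in advance and are the same for all states.

For an array $y=(y(i,a))$, a row vector $v=(v(i))$ and a rule $\sigma$ with transition matrix $P_\sigma$, write
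\[
\bar y(i)=\sum_a y(i,a),\qquad (yP)(j)=\sum_{i,a}y(i,a)p(i,a,j),\qquad (v\otimes\sigma)(i,a)=v(i)\mathbf 1\{\sigma(i)=a\}.
\]
Thus $(v\otimes\sigma)P=vP_\sigma$. Inequalities, absolute values and maxima of arrays are entrywise. The letter $C$ denotes absolute constants, which may change from line to line.

Our first tool is the classical splitting of a discounted occupation measure; see \cite{Puterman,FR}. We include a constructive proof of the form we need.

\begin{proposition}\label{split}
Let $0\le z<1$, $v\ge0$ and $y\ge0$ satisfy $\bar y\ge v+z\,yP$. Then there is a probability distribution $\alpha$ on rules with
\[
\sum_\sigma\alpha(\sigma)\,y_\sigma\le y,\qquad\text{where } y_\sigma=\sum_{k\ge0}z^k(vP_\sigma^k)\otimes\sigma .
\]
\end{proposition}

\begin{proof}
We may assume $v\neq0$. Let $\varphi(a\mid i)=y(i,a)/\bar y(i)$, choosing any distribution when $\bar y(i)=0$, and let $P_\varphi$ be the transition matrix of this randomized rule. Iterating $\bar y\ge v+z\bar yP_\varphi$ gives $\sum_kz^kvP_\varphi^k\le\bar y$. So $y'(i,a)=\sum_kz^k(vP_\varphi^k)(i)\varphi(a\mid i)$ satisfies $0\le y'\le y$ and
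\begin{equation}\label{occ}
\overline{y'}=\gamma v+z\,y'P
\end{equation}
with $\gamma=1$.

Whenever $y'\ge0$ satisfies \eqref{occ} with $\gamma>0$, the support of $\overline{y'}$ contains that of $v$ and is closed under the transitions of the pairs with $y'(i,a)>0$. Choose $\sigma$ with $y'(i,\sigma(i))>0$ on this support. Then $y_\sigma$ is supported inside the support of $y'$. Subtract the largest multiple $\beta y_\sigma$ that leaves $y'$ nonnegative. The remainder has smaller support and satisfies \eqref{occ} with $\gamma-\beta$. Its total mass is $(\gamma-\beta)\|v\|_1/(1-z)$, so $\gamma-\beta\ge0$, with equality exactly when the remainder vanishes. After at most $\sum_i|A(i)|$ steps, $y'$ has been written as a convex combination of the $y_\sigma$.
\end{proof}

Our second tool is a relative notion of smoothness in time. For a sequence $f=(f_n)_{n\in\mathbb Z}$ of numbers or arrays, let $\nabla_\pm f_n=f_{n\pm1}-f_n$ and $\nabla^2f_n=f_{n+1}-2f_n+f_{n-1}$. For $H\ge1$ put
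\[
[f]_H(n)=\max\{|f_n|,\ H|\nabla_+f_n|,\ H|\nabla_-f_n|,\ H^2|\nabla^2f_n|\}.
\]
We call $f$ \emph{$H$-smooth} if it is bounded and $[f]_H\le f$. Such a sequence is nonnegative, is $H'$-smooth for $1\le H'\le H$, and satisfies
\begin{equation}\label{ratio}
f_{n+k}\le e^{|k|/H}f_n\qquad(n,k\in\mathbb Z).
\end{equation}
Smoothness is preserved by shifts, sums and nonnegative linear maps of the entries. The identity $\nabla_\pm(fh)=f\nabla_\pm h+h\nabla_\pm f+\nabla_\pm f\,\nabla_\pm h$ and $\nabla^2=\nabla_++\nabla_-$ give
\begin{equation}\label{product}
[fh]_H\le4[f]_H[h]_H .
\end{equation}
The same identities show that, for $H\ge3$, a product of two $H$-smooth sequences is $(H/3)$-smooth.

Let $U_H$ be the symmetric probability distribution on $\mathbb Z$ with $U_H(n)$ proportional to $u(n/(2H))$, where $u=1/\cosh$. We have $|u'|\le u$, $|u''|\le u$, $|u'''|\le5u$ and $u(y+h)\le e^{|h|}u(y)$. By the mean value theorem $U_H$ is $H$-smooth, and
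\begin{equation}\label{kernel}
U_H(n)\le\frac CH e^{-|n|/(2H)},\qquad [U_H(\cdot-k)-U_H]_H\le\frac{Ck}{H}\,U_H\quad(0\le k\le H).
\end{equation}
In particular, the convolution $U_H*f$ is $H$-smooth for every bounded $f\ge0$.

\section{The Switching Algorithm}\label{algo}

The algorithm draws a sequence of rules without looking at the trajectory. It keeps a clock that reads $n=Z+m$ at stage $m$, where $Z\sim U_W$ and $W\ge1$ is a parameter. It works at one of several levels. At level $0$ it holds rules for a long time. Higher levels hold them for shorter times, are visited rarely, and correct the errors of the levels below.

Let $B$ be the absolute constant fixed before Lemma~\ref{two}, and set
\[
W_\ell=\frac{W}{(3B^2)^\ell},\qquad \ell^*=\min\{\ell\ge0:W_\ell\le B^5\},\qquad
q_\ell=\frac{B^5}{W_\ell},\quad L_\ell=\Big\lceil\frac{W_\ell}{B^4}\Big\rceil\quad(\ell<\ell^*).
\]
At the last level, $q_{\ell^*}=L_{\ell^*}=1$.

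A \emph{lottery of weight $w$} is a family $c_n(\sigma)\ge0$ with $\sum_\sigma c_n(\sigma)=w$ for every $n\in\mathbb Z$. Each level has a lottery $c^\ell$ of weight at most $1$, and $c^{\ell^*}$ has weight $1$. These lotteries depend on the policy to be simulated and are constructed in Section~\ref{proofs}.

\begin{algorithm}[htbp]
\caption{Drawing a schedule of rules}\label{alg}
\textbf{Notation:} $\ell$ is the current level, $\sigma$ the current rule and $k$ its age.\\
\textbf{Input:} $W$ and the lotteries $c^0,\ldots,c^{\ell^*}$.\\
\textbf{Output:} the clock offset $Z$ and the rules $\sigma_0,\sigma_1,\ldots$
\begin{algorithmic}[1]
\Procedure{Draw}{$j,n$}
\State for each rule $\sigma$, with probability $c^j_n(\sigma)$ \textbf{return} $(j,\sigma,0)$
\State with the remaining probability \textbf{return} \Call{Draw}{$j+1,n$}
\EndProcedure
\State sample $Z\sim U_W$; \ $(\ell,\sigma,k)\gets$ \Call{Draw}{$0,Z$}; \ $\sigma_0\gets\sigma$
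\For{$m=1,2,\ldots$}
\State $n\gets Z+m$; \ sample $\xi_n$ uniformly from $(0,1]$
\If{$\xi_n\le q_\ell$} $(\ell,\sigma,k)\gets$ \Call{Draw}{$\min\{j:\xi_n\le q_j\},n$} \Comment{reset}
\ElsIf{$k+1=L_\ell$} $(\ell,\sigma,k)\gets$ \Call{Draw}{$\ell+1,n$} \Comment{timeout}
\Else{} $k\gets k+1$
\EndIf
\State $\sigma_m\gets\sigma$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Proof of Exactness and Near-Optimality}\label{proofs}

We first study one level, with reset probability $q\in(0,1]$ and timeout $L\ge1$. Suppose that a measure $b_n$ on states enters its lottery $c$ at clock time $n$. The resulting state-action measure, and the measure on states that times out, are
\begin{align*}
\Phi[c,b]_n&=\sum_\sigma\sum_{k=0}^{L-1}(1-q)^kc_{n-k}(\sigma)\,(b_{n-k}P_\sigma^k)\otimes\sigma,\\
\Omega[c,b]_n&=\sum_\sigma(1-q)^Lc_{n-L}(\sigma)\,b_{n-L}P_\sigma^L .
\end{align*}
Both are bilinear in $(c,b)$. If $c$ has weight $w$, shifting the index $k$ gives
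\begin{equation}\label{balance}
\bar\Phi_n=wb_n+(1-q)\Phi_{n-1}P-\Omega_n .
\end{equation}
The next lemma fits such a $\Phi$ underneath a given sequence $r$. It uses almost all of the source $b$ and leaves a smooth, hence nonnegative, remainder.

\begin{lemma}\label{one}
There is an absolute constant $C_0$ with the following property. Let $\max\{3,L\}\le H$ and $16H\le V\le W$. Let $b$ be $W$-smooth and $r$ be $V$-smooth, with
\[
\bar r_n\ge b_n+(1-q)r_{n-1}P\qquad(n\in\mathbb Z).
\]
Suppose that
\[
C_0\Big(\frac HW+\frac{H^2}{V^2}+\frac LH\Big)\le\delta\le1 .
\]
Then there is an $H$-smooth lottery $c$ of weight $1-\delta$ such that $r-\Phi[c,b]$ is $(H/3)$-smooth.
\end{lemma}

\begin{proof}
Write $U=U_H$.

\emph{Choice of the lottery.} By \eqref{ratio}, every $\theta\in\mathbb Z$ satisfies $\bar r_\theta\ge b_\theta+z\,r_\theta P$ with $z=(1-q)e^{-1/V}$. Let $\alpha_\theta$ be the distribution given by Proposition~\ref{split}. Since $(1-q)^k\le e^{L/V}z^k$ for $k<L$,
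\begin{equation}\label{frozen}
G_\theta:=\sum_\sigma\alpha_\theta(\sigma)\sum_{k=0}^{L-1}(1-q)^k(b_\theta P_\sigma^k)\otimes\sigma\ \le\ e^{L/V}r_\theta .
\end{equation}
Set $c_n=(1-\delta)\sum_\theta U(n-\theta)\alpha_\theta$. This is an $H$-smooth lottery of weight $1-\delta$. We have $\Phi[c,b]=(1-\delta)(U*G+F)$, where
\begin{align*}
F_n&=\sum_\theta\sum_\sigma\alpha_\theta(\sigma)\sum_{k=0}^{L-1}(1-q)^k(f^{\theta,k}_nP_\sigma^k)\otimes\sigma,\\
f^{\theta,k}_n&=U(n-k-\theta)(b_{n-k}-b_\theta)+\big(U(n-k-\theta)-U(n-\theta)\big)b_\theta .
\end{align*}

\emph{The error $F$.} Since $b$ is $W$-smooth, for fixed $\theta$ we have
\[
[b-b_\theta]_H(t)\le\frac HW\Big(1+\frac{|t-\theta|}{H}\Big)e^{|t-\theta|/W}b_\theta .
\]
Apply this with $t=n-k$. Using \eqref{product}, \eqref{kernel}, $k<L\le H$ and $W\ge16H$, we obtain
\[
[f^{\theta,k}]_H(n)\le C\Big(\frac HW+\frac LH\Big)\frac{e^{-|n-\theta|/(4H)}}{H}\,b_\theta .
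\]
The map $v\mapsto(vP_\sigma^k)\otimes\sigma$ has nonnegative coefficients. Therefore
\begin{equation}\label{errorF}
[F]_H(n)\le C\Big(\frac HW+\frac LH\Big)\sum_\theta\frac{e^{-|n-\theta|/(4H)}}{H}\,G_\theta
\le C\Big(\frac HW+\frac LH\Big)r_n .
\end{equation}
The last step uses $G_\theta\le e^{1+|n-\theta|/V}r_n$, from \eqref{frozen} and \eqref{ratio}, and $V\ge16H$.

\emph{The error of smoothing $r$.} Summing second differences between $n$ and $n\pm j$ gives
\begin{align*}
|r_{n+j}+r_{n-j}-2r_n|&\le j^2V^{-2}e^{|j|/V}r_n,\\
|\nabla_\pm r_{n-j}-\nabla_\pm r_n|&\le|j|V^{-2}e^{|j|/V}r_n,\\
|\nabla^2r_{n-j}-\nabla^2r_n|&\le2V^{-2}e^{|j|/V}r_n .
\end{align*}
Average these over $j\sim U$, using the symmetry of $U$ in the first. By \eqref{kernel},
\begin{equation}\label{errorU}
[U*r-r]_H\le C(H/V)^2\,r .
\end{equation}

\emph{The remainder.} Let $R=e^{L/V}r-G$, which is bounded and nonnegative by \eqref{frozen}. Let
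\[
F'=F+e^{L/V}(U*r-r)+(e^{L/V}-1)r .
\]
Then $U*G+F=r+F'-U*R$, and so
\[
r-\Phi[c,b]=\big(\delta r-(1-\delta)F'\big)+(1-\delta)\,U*R .
\]
The last term is $H$-smooth. By \eqref{errorF}, \eqref{errorU} and $e^{L/V}-1\le L/H$, we have $[F']_H\le\delta r/2$ when $C_0$ is large enough. Hence $h=\delta r-(1-\delta)F'$ satisfies $h\ge\delta r/2$ and $[h]_H\le3\delta r/2\le3h$. Thus $h$ is $(H/3)$-smooth, and so is $r-\Phi[c,b]$.
\end{proof}

One application of Lemma~\ref{one} with $H=W/B$ leaves a fraction $O(1/B)$ of the source, but the remainder varies about $B$ times faster. That alone saves no switches. The saving comes from a second application with the same $q$ and $L$. The source is then still $W$-smooth, and the rougher remainder enters the error only through the square $H^2/V^2$.

Put $\varepsilon=36C_0^2/B^3$, and fix $B\ge\max\{48,3C_0\}$ so large that
\begin{equation}\label{choiceB}
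3B^2(\varepsilon+e^{-B})\le\tfrac12 .
\end{equation}

\begin{lemma}\label{two}
Let $W\ge B^5$, $q=B^5/W$ and $L=\lceil W/B^4\rceil$. Let $x$ and $b$ be $W$-smooth, with $\bar x_n=b_n+(1-q)x_{n-1}P$ for all $n$. Then there is a lottery $c$ of weight $1-\varepsilon$ such that $x-\Phi[c,b]$ and $\Omega[c,b]$ are both $W/(3B^2)$-smooth.
\end{lemma}

\begin{proof}
Note that $L\le2W/B^4$. Apply Lemma~\ref{one} to $x$ and $b$ with $V=W$, $H=W/B$ and $\delta_1=3C_0/B$. It gives a lottery $c'$ for which $r=x-\Phi[c',b]$ is $W/(3B)$-smooth. By \eqref{balance},
\[
\bar r_n\ge\delta_1b_n+(1-q)r_{n-1}P .
\]
Apply Lemma~\ref{one} again, to $r$ and the $W$-smooth source $\delta_1b$, with $V=W/(3B)$ and $H=W/B^2$. Now
\[
\frac HW+\frac{H^2}{V^2}+\frac LH\le\frac{1+9+2}{B^2},
\]
so we may take $\delta_2=12C_0/B^2$. Call the resulting lottery $c''$.

The lottery $c=c'+\delta_1c''$ has weight $1-\delta_1\delta_2=1-\varepsilon$, and $x-\Phi[c,b]=r-\Phi[c'',\delta_1b]$ is $W/(3B^2)$-smooth. Both $c$ and $b$ are $W/B^2$-smooth, so each product $c_n(\sigma)b_n$ is $W/(3B^2)$-smooth. The same then holds for $\Omega[c,b]$.
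\end{proof}

We now construct the input of Algorithm~\ref{alg}. Let $\pi$ be any policy, defined at all stages $m\ge0$, and let $\mu_m(i,a)=\Pr_\pi(s_m=i,a_m=a)$. Thus $\bar\mu_0=\nu$ and $\bar\mu_{m+1}=\mu_mP$. Put
\begin{equation}\label{level0}
x^0_n=\sum_{m\ge0}U_W(n-m)\mu_m,\qquad b^0_n=U_W(n)\nu+q_0\,x^0_{n-1}P .
\end{equation}
We maintain the property that $x^\ell$ and $b^\ell$ are $W_\ell$-smooth and
\begin{equation}\label{invariant}
\overline{x^\ell_n}=b^\ell_n+(1-q_\ell)\,x^\ell_{n-1}P .
\end{equation}
It holds for $\ell=0$. For $\ell<\ell^*$, take $c^\ell$ from Lemma~\ref{two}. Write $\Phi^\ell=\Phi[c^\ell,b^\ell]$ and $\Omega^\ell=\Omega[c^\ell,b^\ell]$, with the parameters $q_\ell,L_\ell$, and define
\begin{equation}\label{next}
x^{\ell+1}=x^\ell-\Phi^\ell,\qquad
b^{\ell+1}_n=\varepsilon b^\ell_n+\Omega^\ell_n+(q_{\ell+1}-q_\ell)\,x^{\ell+1}_{n-1}P .
\end{equation}
These are $W_{\ell+1}$-smooth by Lemma~\ref{two} and $q_{\ell+1}\ge q_\ell$. They satisfy \eqref{invariant} by \eqref{balance}.

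At the last level, \eqref{invariant} says that $b^{\ell^*}_n$ is the state marginal of $x^{\ell^*}_n$. Let $c^{\ell^*}_n$ pick the actions $\sigma(i)$ independently with probabilities $x^{\ell^*}_n(i,\cdot)/b^{\ell^*}_n(i)$, and arbitrarily where the denominator is zero. Then $\Phi^{\ell^*}=x^{\ell^*}$, and consequently
\begin{equation}\label{sum}
x^\ell=\sum_{j=\ell}^{\ell^*}\Phi^j\qquad(0\le\ell\le\ell^*).
\end{equation}

\begin{theorem}[Exact simulation]\label{simulation}
Let $\pi$ be any policy and $W\ge1$. Draw $Z,\sigma_0,\sigma_1,\ldots$ by Algorithm~\ref{alg} with the lotteries above, and then run the MDP from $\nu$ with $a_m=\sigma_m(s_m)$.
\begin{enumerate}
\item[(a)] For every $n\in\mathbb Z$ and every pair $(i,a)$,
\[
\Pr(Z\le n,\ s_{n-Z}=i,\ a_{n-Z}=a)=\sum_{m\ge0}U_W(n-m)\,\mu_m(i,a).
\]
\item[(b)] For every $N$, the expected number of switches in $\sigma_0,\ldots,\sigma_{N-1}$ is at most $C_1N/W$, where $C_1=4B^5$.
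\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $Y_n(\ell,\sigma,k,i)$ be the probability that $Z\le n$ and that the level, rule, age and state at clock time $n$ are $\ell,\sigma,k,i$. These measures satisfy a forward equation
\begin{equation}\label{forward}
Y_n=Y_{n-1}\Pi_n+e_n .
\end{equation}
Here $\Pi_n$ is the stochastic matrix for one transition of the MDP followed by one pass through the loop. The term $e_n$ results from feeding $U_W(n)\nu$ to \textsc{Draw}$(0,n)$. We claim that
\[
X_n(\ell,\sigma,k,\cdot)=(1-q_\ell)^kc^\ell_{n-k}(\sigma)\,b^\ell_{n-k}P_\sigma^k\qquad(0\le k<L_\ell)
\]
also solves \eqref{forward}.

For $k\ge1$, keeping the rule multiplies $X_{n-1}(\ell,\sigma,k-1,\cdot)$ by $(1-q_\ell)P_\sigma$, as required. For $k=0$, we must check that the measure on states entering \textsc{Draw}$(\ell,n)$ is $b^\ell_n$. Under $X_{n-1}$, level $j$ has state-action measure $\Phi^j_{n-1}$. So by \eqref{sum}, the measure entering \textsc{Draw}$(0,n)$ is $U_W(n)\nu+q_0x^0_{n-1}P=b^0_n$. Inductively, \textsc{Draw}$(\ell+1,n)$ receives three contributions:
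\begin{itemize}
\item $\varepsilon b^\ell_n$, passed on by \textsc{Draw}$(\ell,n)$;
\item $\Omega^\ell_n$, from timeouts at level $\ell$;
\item $(q_{\ell+1}-q_\ell)x^{\ell+1}_{n-1}P$, from resets at levels above $\ell$ with $q_\ell<\xi_n\le q_{\ell+1}$.
\end{itemize}
Their sum is $b^{\ell+1}_n$ by \eqref{next}, which proves the claim.

It follows that $\|X_n-Y_n\|_1$ is nonincreasing in $n$. By \eqref{sum} and \eqref{level0}, both measures have total mass $\Pr(Z\le n)$, which tends to zero as $n\to-\infty$. Hence $X=Y$. The state-action measure of $X_n$ is $x^0_n$, and this is (a).

(b) Condition on $Z$. Let $\rho_\ell$ be the supremum over $n\ge Z$ of the probability that the level at time $n$ is at least $\ell$. Fix $\ell<\ell^*$ and $n$. The event that the level at time $n$ is at least $\ell$ is the disjoint union over $t\le n$ of
\[
A_t=\{\text{\textsc{Draw}$(\ell,t)$ is called, and $\xi_{t'}>q_\ell$ for $t<t'\le n$}\}.
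\]
Given $A_t$ with $n-t<L_\ell$, the level at time $n$ exceeds $\ell$ only if that call passed to the next level, which has conditional probability $\varepsilon$. The events $A_t$ with $n-t\ge L_\ell$ have total probability at most $\rho_\ell(1-q_\ell)^{L_\ell}\le\rho_\ell e^{-B}$. Therefore $\rho_{\ell+1}\le(\varepsilon+e^{-B})\rho_\ell$. By \eqref{choiceB},
\[
\rho_\ell q_\ell\le2^{-\ell}B^5/W\qquad(0\le\ell\le\ell^*).
\]
The expected number of the first $N$ stages spent at level $\ell$ is at most $N\rho_\ell$. Each is followed by a reset with probability $q_\ell$. Each timeout at level $\ell$ ends its own run of $L_\ell\ge1/q_\ell$ such stages. The expected number of switches is thus at most $2N\sum_\ell\rho_\ell q_\ell\le4B^5N/W$.
\end{proof}

The main result follows.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that, for every finite MDP with stationary transitions, every initial distribution and all $1\le K\le N$, some deterministic $K$-piece policy $\sigma$ satisfies
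\[
J^\sigma\le J^*+C\,\Gamma\,\frac NK .
\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{simulation} with $W=2C_1N/K$ to an optimal policy, continued arbitrarily from stage $N$ on. Multiply the identity in (a) by $g_n(i,a)$ and sum over $n,i,a$. The sums converge absolutely because $g_n=0$ for $n>N$ and $E|Z|<\infty$. We get
\[
E\sum_{m\ge0}g_{m+Z}(s_m,a_m)=E\sum_{m\ge0}\sum_{i,a}g_{m+Z}(i,a)\mu_m(i,a).
\]
Since $\sum_m\|g_{m+Z}-g_m\|_\infty\le\Gamma|Z|$, the left side is within $\Gamma E|Z|$ of $EJ^\sigma$, and the right side is within $\Gamma E|Z|$ of $J^*$. Hence $E[J^\sigma-J^*]\le2\Gamma E|Z|$.

By (b) and Markov's inequality, the schedule has fewer than $K$ switches with probability at least $1/2$. The loss is nonnegative, so some such schedule has loss at most $4\Gamma E|Z|$. Finally, $E|Z|\le CW$ by \eqref{kernel}.
\end{proof}

\section{Lower Bounds and Computation}\label{lower}

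The first part of the next proposition matches Theorem~\ref{main}. The second shows that the stationarity of the transitions cannot be dropped.

\begin{proposition}\label{sharp}
Let $N\ge8K$. The following hold even if the $K$ pieces may use randomized rules.
\begin{enumerate}
\item[(a)] There is a standard problem in which every $K$-piece policy loses at least $N/(144K)$.
\item[(b)] There is a problem that is standard, except that the transitions differ at one stage, in which every $K$-piece policy loses at least $(N-6)/8$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $M=\lfloor N/2\rfloor$ and $D=\lfloor M/(4K)\rfloor\ge1$. The first transition picks $\tau$ uniformly from $\{1,\ldots,M\}$, and picks one of two cost-free deterministic paths with equal probability. Both paths end in the same state $d_\tau$, one at stage $\tau$ and the other at stage $\tau+2D$.

The state $d_\tau$ has two actions, each starting a deterministic path that ends in an absorbing state. Under the first action every stage costs $1/2$. Under the second, the first $D$ stages cost $0$, the next $N-\tau-3D\ge0$ stages cost $1/2$, and all later stages cost $1$. The second action is worse by $D/2$ after an early arrival and better by $D/2$ after a late one. So a policy that uses the same rule at stages $\tau$ and $\tau+2D$ loses $D/4$, conditionally on $\tau$.

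Each switch separates these two stages for at most $2D$ values of $\tau$, and $2D(K-1)\le M/2$. The loss is therefore at least $D/8\ge M/(64K)\ge N/(144K)$.

(b) Let the two arrival stages be $\tau$ and $\tau+1$ instead. The two actions at $d_\tau$ lead to the two states of a deterministic cycle of length two. At stage $M+2$ only, these states lead to two absorbing states, with costs $0$ and $1$ per stage. All other costs are zero, so $J^*=0$. The correct action depends on the parity of the arrival stage. For at least half of the values of $\tau$ no switch separates the arrivals, and then the policy errs with probability $1/2$. Its loss is at least $(N-M-3)/4\ge(N-6)/8$.
\end{proof}

The construction of Section~\ref{proofs} uses sequences indexed by $\mathbb Z$. A periodic version is finite. It uses the periodized kernels $\tilde U_H(n)=\sum_{j\in\mathbb Z}U_H(n+2Nj)$ for $O(\log(2N))$ values of $H$. These depend only on $N$ and $K$, and we treat their values as given.

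\begin{proposition}\label{compute}
For a standard problem, a randomized algorithm finds a deterministic $K$-piece policy with loss at most $CN/K$ in an expected number of arithmetic operations polynomial in $N$ and $\sum_i|A(i)|$.
\end{proposition}

\begin{proof}
Add to each state a cost-free action \emph{stop}, with $p(i,\mathrm{stop},\cdot)=0$. Let $\mu_m$ be the marginals of the policy that is optimal for the original problem and stops at stage $N$. Take $W=3C_1N/K$ and replace $U_W$ by $\tilde U_W$ in \eqref{level0}.

The construction remains valid for substochastic $P$. The only change is in the proof of Proposition~\ref{split}: summing \eqref{occ} now gives $(1-z)\|y'\|_1\le\gamma\|v\|_1\le\|y'\|_1$, which serves the same purpose. If the $\alpha_\theta$ are chosen periodically, all sequences have period $2N$. There are $O(\log(2N))$ levels. Each has $L_\ell=O(N)$ and uses Proposition~\ref{split} $O(N)$ times, and the last lottery is sampled state by state. So the construction takes polynomially many operations.

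Run Algorithm~\ref{alg} with $Z\sim U_W$, and let $\tau\le\infty$ be the stage at which \emph{stop} is played. The sum $\sum_jY_{n+2Nj}$ is the minimal nonnegative solution of \eqref{forward} with the periodized source, so it is at most $X_n$. Summing over one period shows that the expected cost before $\tau$ is at most $J^*$. The \emph{stop} entries show that
\[
\Pr(\tau<\infty,\ \tau+Z\equiv n \bmod 2N)\le\tilde U_W(n-N).
\]
If $\tau<N$, then $N-\tau\le|Z|+\operatorname{dist}(\tau+Z-N,2N\mathbb Z)$. Hence $E(N-\tau)_+\le2E|Z|$.

Now replace \emph{stop} in each state by a fixed original action. The resulting schedule has expected loss at most $2E|Z|$. The proof of Theorem~\ref{simulation}(b) is unchanged, so it has at most $K/3$ switches in expectation. With probability at least $1/3$ it has fewer than $K$ switches and loss at most $6E|Z|\le CN/K$. We check the number of switches and the loss, the latter by backward recursion, and redraw until both are acceptable.
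\end{proof}

\section{Applications}\label{apps}

\subsection{Smart grids and constrained problems}

The microgrid model of \cite{VB} has stationary transitions, stationary costs and no terminal cost. By Theorem~\ref{main}, it can be operated with $K$ lookup tables, exchanged at preset stages, at an excess cost per stage of at most $C\|g\|_\infty/K$. For a given cost range, this does not depend on the horizon or on how finely demand, battery level and price are discretized. Such systems often have several cost criteria or an unknown initial state. Both can be handled by choosing the $K$-piece policy at random.

\begin{corollary}
Let $1\le K\le N$.
\begin{enumerate}
\item[(a)] There is a distribution on deterministic $K$-piece policies whose expected loss is at most $C\Gamma N/K$ from every initial state.
\item[(b)] For every $\nu$ and every policy $\pi$, there is a distribution on deterministic $K$-piece policies whose expected state-action frequencies over the $N$ stages are within total variation distance $C/K$ of those of $\pi$.
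\end{enumerate}
\end{corollary}

\begin{proof}
There are finitely many deterministic $K$-piece policies, so the minimax theorem applies. For (a), the opponent picks $\nu$ and receives the loss. For (b), the opponent picks a stationary cost $g$ with values in $[0,1]$ and receives $(J^\sigma-J^\pi)/N$, which is at most $(J^\sigma-J^*)/N$. Each payoff is linear in the opponent's choice, and Theorem~\ref{main} bounds the payoff at a best response.
\end{proof}

\subsection{Deadlines}

Because the simulation is exact, a small extension of a deadline makes the loss in success probability exponentially small in the number of switches.

\begin{corollary}
Let $S_0$ be a set of states that no action leaves, and suppose some policy is in $S_0$ at stage $N$ with probability $\beta$. For every integer $1\le h\le N$ and every $0<\delta\le1/2$, some random schedule of rules is in $S_0$ at stage $N+2h$ with probability at least $\beta-\delta$, and makes at most $C(N/h)\log(1/\delta)$ switches before that stage in expectation.
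\end{corollary}

\begin{proof}
Take $W=h/(C'\log(1/\delta))$ for a large absolute constant $C'$. If $W<1$, the bound allows a switch at every stage and dynamic programming gives the schedule. Otherwise $\Pr(|Z|>h)\le\delta$ by \eqref{kernel}. By Theorem~\ref{simulation}(a), the process is in $S_0$ at clock time $N+h$ with probability at least $\beta\Pr(Z\le h)$. Unless $Z<-h$, that clock time is a stage no later than $N+2h$. Theorem~\ref{simulation}(b) bounds the switches.
\end{proof}

\subsection{Continuous time}

Consider a finite continuous-time MDP with generator entries $\lambda(i,a,j)$, cost rates $g(i,a)\in[0,1]$ and horizon $T$. Its optimal cost from state $i$ is $v_T(i)$, where $v_0=0$ and
\[
\dot v_t(i)=\min_{a\in A(i)}\Big\{g(i,a)+\sum_j\lambda(i,a,j)v_t(j)\Big\}.
\]
This cost is attained by a policy with finitely many stationary pieces \cite{Miller}. The loss with a prescribed number of pieces has a bound that is free of the transition rates.

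\begin{corollary}
For every initial distribution and every $K\ge1$, some deterministic policy with at most $K$ stationary pieces loses at most $CT/K$.
\end{corollary}

\begin{proof}
For large $N$, take $p(i,a,j)=\mathbf 1\{i=j\}+(T/N)\lambda(i,a,j)$ and costs $(T/N)g$. Then $\Gamma\le T/N$, and Theorem~\ref{main} gives a $K$-piece policy with loss at most $CT/K$. Dynamic programming for this MDP is Euler's method for the Lipschitz equation above, so its optimal cost converges to the continuous-time optimum. Along a subsequence, the $K$ rules are the same and the rescaled switching times converge. The costs of these policies converge to the cost of the limiting continuous-time policy, again by the convergence of Euler's method on each piece.
\end{proof}

\section{Conclusions and Future Work}\label{concl}

For standard problems with $N\ge8K$, the worst-case loss from using $K$ stationary pieces is $\Theta(N/K)$. An excess cost of $\eta$ per stage therefore requires $\Theta(1/\eta)$ pieces in the worst case, where maturity randomization gives $O(1/\eta^2)$.

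Three questions remain. The constant in our upper bound is very large, and its true value is unknown. Our switching stages are irregular and depend on the model, and we do not know the loss when they must be equally spaced. Finally, our construction uses the transition probabilities. A model-free method that stores only $K$ tables and attains the same loss would carry the result over to finite horizon Q-learning.

\end{document}
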